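\documentclass[11pt, a4paper]{amsart}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Stability of a Flexible Satellite Model]
{A Short Proof of Exponential Stability for a Flexible Satellite Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{93D23, 93C20, 47D06, 74K10.}
\keywords{Exponential stability, coupled PDE-ODE system, Euler-Bernoulli beam, multiplier method.}

\begin{document}

\begin{abstract}
Govindaraj, Humaloja and Paunonen proved that a satellite model made of two identical viscously damped beams and an undamped rigid body is exponentially stable in the energy norm, for all positive constant values of its parameters. Their proof rests on high-frequency estimates of explicit transfer functions. We derive the same theorem from the energy balance and one multiplier identity. The multiplier is the displacement of the satellite with the sign of its rigid part reversed. Apart from elementary facts, the proof uses only the Lumer-Phillips theorem.
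\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the decay of energy in the flexible satellite model of Govindaraj, Humaloja and Paunonen \cite{GHP}. Two solar panels, described by damped Euler-Bernoulli beams on $(-1,0)$ and $(0,1)$, are clamped to a rigid body at $\xi=0$. In the absence of controls and disturbances, the equations of motion are
\begin{equation}\label{eq:model}
\begin{gathered}
\rho a\ddot{w}_l+EI w_l''''+\gamma \dot{w}_l=0,\quad -1<\xi<0,\\
\rho a\ddot{w}_r+EI w_r''''+\gamma \dot{w}_r=0,\quad 0<\xi<1,\\
m\ddot{w}_c(t)=EI\big(w_l'''(0,t)-w_r'''(0,t)\big),\\
I_m\ddot{\theta}_c(t)=EI\big(w_r''(0,t)-w_l''(0,t)\big),\\
w_l''(-1,t)=w_l'''(-1,t)=w_r''(1,t)=w_r'''(1,t)=0,\\
\dot{w}_l(0,t)=\dot{w}_r(0,t)=\dot{w}_c(t),\qquad
\dot{w}_l'(0,t)=\dot{w}_r'(0,t)=\dot{\theta}_c(t).
\end{gathered}
\end{equation}
Here $w_l$ and $w_r$ are the deflections of the panels, and $w_c$ and $\theta_c$ are the position and the angle of the rigid body. Dots and primes stand for derivatives in $t$ and $\xi$. The panels have mass per unit length $\rho a$, bending stiffness $EI$ and damping coefficient $\gamma$, and the body has mass $m$ and moment of inertia $I_m$. These five parameters are arbitrary positive constants.

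The main theorem of \cite{GHP}, Theorem 3.1 there, states that the semigroup of \eqref{eq:model} is exponentially stable on the energy space. It is proved by bounding the resolvent on the imaginary axis, with the help of six lemmas. They involve the eigenfunctions of a cantilever beam, explicit transfer functions, growth bounds for the boundary input and output maps, and a case analysis of the coupling at high frequencies.

Our contribution is a time domain proof of this theorem which needs none of these steps. The standard way to treat a viscously damped beam is to multiply the equation by the displacement. For \eqref{eq:model} this meets two obstacles. First, the satellite is free, so its energy does not control its displacement. We remove this obstacle by reading a displacement $w$ off $A^{-1}x$, where $A$ is the generator and $x$ is the state. The computation of $A^{-1}$ is elementary, and it also proves well-posedness. Second, the kinetic energy of the rigid body appears with the wrong sign, and there is no damping on the body to absorb it. We remove this obstacle by replacing the multiplier $w$ with
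\begin{equation}\label{eq:multiplier}
w(\xi,t)-2w(0,t)-2\xi w'(0,t).
\end{equation}
This function has the same curvature as $w$, but the opposite value and slope at the body. The troublesome term therefore changes sign, and every error term contains the velocity of the panels, which is damped.

The general method is classical. Estimating a cross term between displacement and velocity together with the energy is the technique of, for example, Haraux and Zuazua \cite{HZ}; see also \cite{Kom}. Baysal, Hasanov and Kawano \cite{BHK} apply it to a viscously damped beam which is clamped at one end and carries no rigid body, so that neither obstacle occurs. Our Lemma \ref{lem:multiplier} is the counterpart of their identity (12). The idea of normalizing a time primitive of the solution by a stationary problem goes back at least to Morawetz \cite{Mor}, and Egger, Kurz and L\"oscher \cite{EKL} combine time primitives with a modified energy for uniformly damped wave equations. What we add to these ideas is the reflected multiplier \eqref{eq:multiplier}.

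Related coupled systems have been studied by other methods since \cite{GHP}. Nicaise, Paunonen and Seifert \cite{NPS} obtain resolvent bounds for abstract passive interconnections, assuming bounds on resolvents and transfer functions associated with the parts. G\'omez \'Avalos, Mu\~noz Rivera and Ochoa Ochoa \cite{GMO} study a clamped beam with a damped tip body by compactness arguments, in which the primitive $A^{-1}x$ also appears. We are not aware of an earlier proof of the stability of \eqref{eq:model} that avoids the frequency domain analysis of \cite{GHP}.

Section \ref{sec:formulation} describes the state space and the system operator. Section \ref{sec:stability} contains the theorem and its proof, and Section \ref{sec:conclusion} gives a brief summary.

\subsection{Notation}
We write $L^2=L^2(-1,1)$ and $H^2=H^2(-1,1)$. Norms and inner products without a subscript are those of $L^2$, and $1$ and $\xi$ also denote the functions $\xi\mapsto1$ and $\xi\mapsto\xi$. The jump of a function at the origin is $[g]=g(0+)-g(0-)$. The space of bounded linear operators from $X$ to $Y$ is $\mathcal{L}(X,Y)$. Scalars are real except in Remark \ref{rem:transfer}. This is no restriction, since complexification preserves the norms of Hilbert space operators.

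\section{State Space Formulation of the Satellite Model}\label{sec:formulation}

We treat the two panels together. Let $v$ and $g$ be the velocity and the curvature on $(-1,1)$, so that $(v,g)=(\dot w_l,w_l'')$ on the left half and $(v,g)=(\dot w_r,w_r'')$ on the right half. Let $p=\dot w_c$ and $q=\dot\theta_c$. The state $x=(v,g,p,q)$ belongs to the Hilbert space $X=L^2\times L^2\times\R\times\R$ with the norm given by
\begin{equation}\label{eq:norm}
\norm{x}_X^2=\rho a\norm{v}^2+EI\norm{g}^2+mp^2+I_mq^2 .
\end{equation}
This quantity is twice the energy. The curvature may jump at the body, and so we introduce
\[
G=\{g\in L^2 : g|_{(-1,0)}\in H^2(-1,0),\ g|_{(0,1)}\in H^2(0,1),\ g(\pm1)=g'(\pm1)=0\}.
\]
Derivatives of elements of $G$ are taken separately on the two halves. The system \eqref{eq:model} becomes $\dot x=Ax$, where
\begin{equation}\label{eq:A}
\begin{aligned}
A(v,g,p,q)&=\Big(-\frac{EIg''+\gamma v}{\rho a},\ v'',\ -\frac{EI}{m}[g'],\ \frac{EI}{I_m}[g]\Big),\\
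D(A)&=\{(v,g,v(0),v'(0)) : v\in H^2,\ g\in G\}.
\end{aligned}
\end{equation}

\begin{remark}
This is the operator of \cite[Sec. 2.3]{GHP} in different notation. The state variables used there are $x_l=(\rho av,g)|_{(-1,0)}$, $x_r=(\rho av,g)|_{(0,1)}$ and $x_c=(p,q)$, and this change of variables is unitary. The coupling conditions in \cite{GHP} say that both halves of $v$ have value $p$ and slope $q$ at the origin. For a function of class $H^2$ on each half, this is equivalent to $v\in H^2$, $v(0)=p$ and $v'(0)=q$.
\end{remark}

\section{Exponential Stability of the Satellite Model}\label{sec:stability}

We now prove the stability theorem, including the generation of the semigroup.

\begin{theorem}[{\cite[Thm. 3.1]{GHP}}]\label{thm:main}
Let $\rho a$, $EI$, $\gamma$, $m$ and $I_m$ be positive constants. The operator $A$ in \eqref{eq:A} generates a $C_0$-semigroup of contractions $T(t)$ on $X$, and there exists $\alpha>0$ such that
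\[
\norm{T(t)x_0}_X\le 2e^{-\alpha t}\norm{x_0}_X,\qquad x_0\in X,\ t\ge0.
\]
\end{theorem}

The proof has three steps. We first write the equations of motion in weak form. We then invert $A$, which provides both the semigroup and the displacement. Finally we insert the multiplier \eqref{eq:multiplier} in the weak form. Test functions are placed in the state space by the operator $J\in\mathcal L(H^2,X)$ defined by
\[
J\varphi=(\varphi,0,\varphi(0),\varphi'(0)).
\]

\begin{lemma}\label{lem:weak}
For all $x=(v,g,p,q)\in D(A)$ and $\varphi\in H^2$,
\begin{align}
\ip{Ax}{J\varphi}_X&=-EI\ip{g}{\varphi''}-\gamma\ip{v}{\varphi},\label{eq:weak}\\
\ip{Ax}{x}_X&=-\gamma\norm{v}^2.\label{eq:diss}
\end{align}
\end{lemma}

\begin{proof}
Integrating by parts twice on each half gives
\begin{equation}\label{eq:green}
\ip{g''}{\varphi}+[g']\varphi(0)-[g]\varphi'(0)=\ip{g}{\varphi''},\qquad g\in G,\ \varphi\in H^2.
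\end{equation}
By \eqref{eq:norm} and \eqref{eq:A},
\[
\ip{Ax}{J\varphi}_X=-EI\big(\ip{g''}{\varphi}+[g']\varphi(0)-[g]\varphi'(0)\big)-\gamma\ip{v}{\varphi},
\]
and \eqref{eq:weak} follows. Since $x=Jv+(0,g,0,0)$, we have $\ip{Ax}{x}_X=\ip{Ax}{Jv}_X+EI\ip{v''}{g}$. Thus \eqref{eq:weak} with $\varphi=v$ gives \eqref{eq:diss}.
\end{proof}

\begin{lemma}\label{lem:inverse}
The operator $A$ has a bounded inverse and generates a $C_0$-semigroup of contractions $T(t)$. If $Wx$ denotes the first component of $A^{-1}x$, then $W\in\mathcal L(X,H^2)$, and for $x=(v,g,p,q)$ we have
\begin{equation}\label{eq:W}
(Wx)''=g\quad\text{if }x\in X,\qquad WAx=v\quad\text{if }x\in D(A).
\end{equation}
\end{lemma}

\begin{proof}
Let $x=(v,g,p,q)\in X$. For $w\in H^2$ and $h\in G$, the equation $A(w,h,w(0),w'(0))=x$ reads
\begin{equation}\label{eq:static}
w''=g,\quad -EIh''=\rho av+\gamma w,\quad -EI[h']=mp,\quad EI[h]=I_mq.
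\end{equation}
The solutions of the first equation are
\[
w=w_0+k_0+k_1\xi,\qquad w_0(\xi)=\int_0^\xi(\xi-s)g(s)\,ds,\qquad k_0,k_1\in\R.
\]
For each such $w$ the second equation has exactly one solution $h\in G$, found by integrating twice from each free end. Taking $\varphi=1$ and $\varphi=\xi$ in \eqref{eq:green} gives $-[h']=\ip{h''}{1}$ and $[h]=\ip{h''}{\xi}$. The last two equations in \eqref{eq:static} are therefore equivalent to
\begin{equation}\label{eq:k}
\begin{aligned}
2\gamma k_0&=-mp-\ip{\rho av+\gamma w_0}{1},\\
\tfrac23\gamma k_1&=-I_mq-\ip{\rho av+\gamma w_0}{\xi}.
\end{aligned}
\end{equation}
Since $\gamma>0$, they determine $k_0$ and $k_1$, and so $A$ is bijective. The construction shows that $w\in H^2$ and $h\in L^2$ depend boundedly on $x$. Hence $W$ and $A^{-1}$ are bounded. The identities \eqref{eq:W} follow from $w''=g$ and $A^{-1}Ax=x$.

By the Lumer-Phillips theorem \cite[Ch. 1, Thm. 4.3]{Pazy}, a densely defined dissipative operator $A$ generates a contraction semigroup if $\lambda-A$ is surjective for some $\lambda>0$. Dissipativity holds by \eqref{eq:diss}, and $\lambda-A=(\lambda A^{-1}-1)A$ is surjective for $0<\lambda<1/\norm{A^{-1}}_{\mathcal L(X,X)}$. For such a $\lambda$, any $y\perp D(A)$ can be written as $y=(\lambda-A)z$ with $z\in D(A)$. Then $0=\ip{y}{z}_X\ge\lambda\norm{z}_X^2$, so $y=0$ and $D(A)$ is dense.
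\end{proof}

By \eqref{eq:W}, along a classical solution the function $w=Wx$ satisfies $w''=g$ and $\dot w=v$. It thus plays the role of the displacement. We reverse the sign of its rigid part by means of the operator $R\in\mathcal L(H^2,H^2)$,
\[
R\varphi=\varphi-2\varphi(0)-2\varphi'(0)\xi,
\]
which satisfies
\begin{equation}\label{eq:R}
(R\varphi)''=\varphi'',\qquad (R\varphi)(0)=-\varphi(0),\qquad (R\varphi)'(0)=-\varphi'(0).
\end{equation}

\begin{lemma}\label{lem:multiplier}
Let $x_0\in D(A)$ and write $T(t)x_0=x(t)=(v,g,p,q)$. Then $F(t)=\ip{x(t)}{JRWx(t)}_X$ is continuously differentiable and
\begin{equation}\label{eq:key}
\dot F=-\norm{x}_X^2+\ip{v}{Lx},\qquad\text{where}\quad Lx=2\rho a(v-p-q\xi)-\gamma RWx.
\end{equation}
\end{lemma}

\begin{proof}
The function $x(\cdot)$ takes values in $D(A)$, is continuously differentiable in $X$, and satisfies $\dot x=Ax$. Since $JRW$ is bounded on $X$ and $WAx=v$, the product rule gives
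\[
\dot F=\ip{Ax}{JRWx}_X+\ip{x}{JRv}_X .
\]
We have $(RWx)''=g$ by \eqref{eq:W} and \eqref{eq:R}, and so \eqref{eq:weak} yields
\[
\ip{Ax}{JRWx}_X=-EI\norm{g}^2-\gamma\ip{v}{RWx}.
\]
Since $v(0)=p$ and $v'(0)=q$, we have $JRv=(v-2p-2q\xi,\,0,\,-p,\,-q)$. Hence
\[
\ip{x}{JRv}_X=-\rho a\norm{v}^2-mp^2-I_mq^2+2\rho a\ip{v}{v-p-q\xi}.
\]
The sum of the last two identities is \eqref{eq:key}.
\end{proof}

It remains to integrate \eqref{eq:key} in time.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Generation was shown in Lemma \ref{lem:inverse}. Let $c_1$ and $c_2$ be the norms of the bounded operators $JRW\colon X\to X$ and $L\colon X\to L^2$. Let $x_0\in D(A)$, and let $x$ and $F$ be as in Lemma \ref{lem:multiplier}. By \eqref{eq:diss} we have $\frac{d}{dt}\norm{x}_X^2=-2\gamma\norm{v}^2$. Therefore $\norm{x(t)}_X$ is nonincreasing, and
\[
|F(t)|\le c_1\norm{x_0}_X^2,\qquad \int_0^t\norm{v(s)}^2\,ds\le\frac{1}{2\gamma}\norm{x_0}_X^2,\qquad t\geq 0.
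\]
Since $\ip{v}{Lx}\le\frac12\norm{x}_X^2+\frac12c_2^2\norm{v}^2$, the identity \eqref{eq:key} implies $\norm{x}_X^2\le-2\dot F+c_2^2\norm{v}^2$. Consequently
\begin{equation}\label{eq:tau}
t\norm{x(t)}_X^2\le\int_0^t\norm{x(s)}_X^2\,ds\le\tau\norm{x_0}_X^2,\qquad \tau=4c_1+\frac{c_2^2}{2\gamma}.
\end{equation}
As $D(A)$ is dense, the choice $t=4\tau$ shows that $T(4\tau)$ has norm at most $1/2$. By the semigroup property and contractivity, the norm of $T(t)$ is at most $2^{-\lfloor t/(4\tau)\rfloor}\le2e^{-\alpha t}$, where $\alpha=(\ln2)/(4\tau)$.
\end{proof}

\begin{remark}
The proof gives a lower bound for the decay rate in terms of the damping. Fix $\rho a$, $EI$, $m$ and $I_m$, and let $M$ denote constants depending only on these four parameters. By \eqref{eq:k}, the norm of $W$ is at most $M(1+\gamma^{-1})$. Hence $c_1\le M(1+\gamma^{-1})$ and $c_2\le M(1+\gamma)$, and \eqref{eq:tau} gives $\tau\le M(\gamma+\gamma^{-1})$. Theorem \ref{thm:main} therefore holds with $\alpha=c\gamma/(1+\gamma^2)$, where $c>0$ is independent of $\gamma$.
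\end{remark}

\begin{remark}\label{rem:transfer}
The resolvent formula of \cite{GHP} is used again in \cite[Lem. 4.2]{GHP}, in preparation for the controller design. That lemma states that $P(i\omega)=C(i\omega-A)^{-1}B$ is nonsingular for all $\omega\in\R$, where $Bu=(0,0,u_1/m,u_2/I_m)$ and $Cx=(p,q)$. This too can be seen without the formula. For $u\in\mathbb C^2$, the state $x=(i\omega-A)^{-1}Bu$ exists by Theorem \ref{thm:main}, and \eqref{eq:diss} gives
\[
\re\ip{u}{P(i\omega)u}_{\mathbb C^2}=\re\ip{Bu}{x}_X=-\re\ip{Ax}{x}_X=\gamma\norm{v}^2.
\]
If $P(i\omega)u=0$, then $p=q=0$ and $v=0$. The first component of $(i\omega-A)x=Bu$ then gives $g''=0$, and so $g=0$ by the conditions at the free ends. Thus $x=0$ and $u=0$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have proved the stability theorem of \cite{GHP}, for the same operator and for all positive constant parameters, without spectral or transfer function estimates. Inverting the generator gives well-posedness and a displacement controlled by the energy. Reversing the rigid part of this displacement gives a multiplier which recovers the whole energy, including that of the undamped body, up to terms controlled by the dissipation in the panels.

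\end{document}
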